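\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact retrieval dynamics of the state-dependent synapses\\ neural network at large threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The zero-temperature asynchronous dynamics of the fully connected network with state-dependent synapses is studied rigorously at extensive loading. The number of neurons tends to infinity first and the threshold $\eta$ second, the number of sweeps is bounded, and the cue is independent of the patterns that are not being recalled. A sharp dynamical capacity $\alpha_c=\Delta_c\sqrt{\pi/2}\,e^{\eta^2/2}/\eta$ is found, with an explicit constant $\Delta_c\approx0.079$, together with the basins of attraction. Inside a basin the overlap obeys a closed differential equation until it reaches an explicit retrieval value. Outside the basins only a vanishing fraction of the neurons flips. The dynamical capacity exceeds the replica-symmetric one by a factor of order at least $\ln\eta$.
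\end{abstract}

\section{Introduction}

The capacity $\alpha_c\approx0.138$ of the Hopfield model \cite{Ho,AGS} is an equilibrium quantity. It does not say which corrupted cues the network repairs, how fast, or how well. These questions are hard for fully connected symmetric networks with $\alpha N$ patterns, because the noise from the non-condensed patterns depends on the whole past of the dynamics. Exact descriptions involve a growing number of order parameters \cite{GDM}, and closed flow equations are approximations \cite{AM,CS} unless the feedback is removed, for instance by asymmetric dilution \cite{DGZ}. Rigorous work gives energy barriers and error correction at small $\alpha$ \cite{Ne,KP} and, recently, the free energy \cite{ABC}. Numerical solutions of dynamical mean-field equations show that retrieval over finite times can persist beyond the equilibrium capacity \cite{Cl,SK}.

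Synapses that depend on the state were proposed as a way to reduce the noise \cite{MP,ZLW}. In the state-dependent synapses (SDS) model of Zertuche, L\'opez-Pe\~na and Waelbroeck \cite{ZLW}, a pattern enters the Hebb rule only while its overlap with the state is at least $\eta/\sqrt N$ in absolute value. A statistical mean-field scheme led these authors to a capacity of order $e^{\eta^2/2}/\eta$. Boll\'e, Shim and Van Mol \cite{BSV} showed that this calculation rests on two incompatible Gaussian assumptions, and derived the replica-symmetric (RS) equations instead. They also found that the RS entropy tends to $-\infty$ as $\eta$ grows, and computed one step of replica symmetry breaking for $\eta\le1$. This leaves open what the network actually does at large threshold, where its advantage should be greatest.

We answer this question for the zero-temperature dynamics over a bounded number of sweeps, in the limit $N\to\infty$ followed by $\eta\to\infty$. For a cue that is independent of the other patterns we obtain the capacity, the basins of attraction, the trajectory of the overlap and, for all but countably many loads, the overlap at the first approximate fixed point. We know of no earlier rigorous determination of these quantities for a fully connected symmetric network of binary neurons at extensive loading.

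The feedback does not disappear in this limit. The patterns above the threshold are renewed many times per sweep, and the feedback prolongs their stay. Below a critical load their number settles at a stationary value. Above it the number runs away, and these patterns pin the state where it is. The capacity has the order predicted in \cite{ZLW}, and is larger than the RS equations allow by a diverging factor.

Section 2 defines the model and states the theorem. Section 3 contains the proof. Section 4 compares the result with the replica calculation, and section 5 gives some concluding remarks.

\section{The SDS-model and the main result}

There are $N$ neurons $\sigma_i=\pm1$ and $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ whose entries are independent fair signs. As in \cite{BSV}, the overlaps, couplings and local fields are
\begin{equation}
m^\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad
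J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu\,1\{(m^\mu)^2\ge\eta^2/N\},\qquad
h_i=\sum_{j\ne i}J_{ij}\sigma_j .
\end{equation}
Neuron $i$ is \emph{unstable} if $\sigma_ih_i<0$. Every neuron has an independent Poisson clock of rate one, and flips if it is unstable when its clock rings. One unit of time is thus one sweep. We write $m=m^1$. The cue $\sigma(0)$ is independent of the clocks and of $\xi^2,\dots,\xi^p$, and $m(0)\to m_0\in(0,1]$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We fix the \emph{reduced load} $\Delta>0$ and put
\begin{equation}
\alpha=\frac{\Delta}{2\eta\varphi(\eta)}=\Delta\sqrt{\frac\pi2}\,\frac{e^{\eta^2/2}}{\eta}.
\end{equation}
For random quantities, $Z\to z$ means that $\lim_{\eta\to\infty}\limsup_{N\to\infty}\mathbb P(|Z-z|>\varepsilon)=0$ for every $\varepsilon>0$.

For $\lambda>0$, $0<m\le1$ and $s=\pm1$ put $p_s=(1+sm)/2$ and $x_s=(\lambda+sm)/\sqrt\lambda$. Define
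\begin{gather}
r=\sum_sp_s\Phi(-x_s),\qquad \chi=\frac1{\sqrt\lambda}\sum_sp_s\varphi(x_s),\qquad
\Gamma=-2\sum_ss\,p_s\Phi(-x_s),\\
b=1-\frac\chi r,\qquad g=\lambda b,\qquad D(m)=\sup_{\lambda>0}g_+(\lambda,m),\qquad \Delta_c=\max_mD(m),
\end{gather}
where $g_+=\max(g,0)$. Values at $\lambda=0$ are defined by continuity.

\begin{lemma}\label{l:g}
\textup{(a)} $\Gamma\ge2rg/m$.
\textup{(b)} If $b(\lambda,m)>0$ and $\lambda'<\lambda$, then $b(\lambda',m)>b(\lambda,m)$.
\textup{(c)} There is $\Lambda_0$ such that $g<0$ for $\lambda\ge\Lambda_0$. The function $D$ is continuous, $0<D(m)\le m$ on $(0,1)$, and $D(1)=0$.
\textup{(d)} If $0<\Delta<D(m)$, the equation $g(\lambda,m)=\Delta$ has exactly two roots, both simple.
\end{lemma}

\begin{proof}
Let $G$ be normal with mean and variance $\lambda$, let $s$ be an independent sign of mean $m$, and let $U=\{G<-sm\}$. Then $r=\mathbb P(U)$, $g=\E[G\,|\,U]$ and $\Gamma=-2\E[s;U]$. This gives (a) and $g\le m$.

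Given $U$, the density of $G$ is proportional to $\pi(x)e^{x-kx^2}$, where $k=1/(2\lambda)$ and $\pi(x)=\sum_sp_s1\{x<-sm\}$. One finds
$r/\chi=\int\pi e^{x+k(m^2-x^2)}dx\big/\int\pi e^xdx$.
This is convex in $k$ and equals $1$ at $k=0$, which gives (b). At $k=0$ the conditional mean is negative for all $m\in[0,1]$. Moreover $g\le\lambda$, $g(\lambda,1)<0$, and $b\to1$ as $\lambda\to0$ if $m<1$. These facts give (c).

Finally, $g-\Delta$ is a positive multiple of
\[
(1-m)\int_0^m(x\sinh x-\Delta\cosh x)e^{-kx^2}dx-\int_m^\infty(x+\Delta)e^{-x-kx^2}dx .
\]
This is a Laplace transform in $k$ of a function with at most two sign changes. By Laguerre's rule of signs \cite{PS} it has at most two zeros, counted with multiplicity. It is negative for small and for large $\lambda$, and (d) follows.
\end{proof}

We denote the smaller root by $\lambda_-(m)$. It is smooth on $\{D>\Delta\}$.

\begin{theorem}\label{t:main}
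Fix $\Delta>0$ and $m_0\in(0,1]$.

\textup{(a) Freezing.} If $\Delta>D(m_0)$, then for every fixed $T$ the number of flips up to time $T$, divided by $N$, tends to $0$.

\textup{(b) Retrieval.} If $\Delta<D(m_0)$, let $m_*=\min\{m>m_0:D(m)=\Delta\}$. The solution of
\begin{equation}\label{e:flow}
\frac{d\bar m}{dt}=\Gamma\big(\lambda_-(\bar m),\bar m\big),\qquad \bar m(0)=m_0,
\end{equation}
increases to $m_*$ in a finite time $t_*$, and $\sup_{t\le t_*}|m(t)-\bar m(t)|\to0$.

\textup{(c) Arrest.} In case \textup{(b)}, suppose that $D$ takes values below $\Delta$ in every right neighbourhood of $m_*$. Let $T_\nu$ be the first time at which at most $\nu N$ neurons are unstable. Then $T_\nu\to t_*$ and $m(T_\nu)\to m_*$ for every sufficiently small fixed $\nu>0$.
\end{theorem}

The hypothesis in (c) fails only if $\Delta$ is a local minimum value of $D$, hence for at most countably many loads. Thus, apart from boundary points, the cues that get repaired are those with $D(m_0)>\Delta$. Such cues exist precisely when $\alpha$ is below
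\begin{equation}\label{e:cap}
\alpha_c=\Delta_c\sqrt{\frac\pi2}\,\frac{e^{\eta^2/2}}\eta .
\end{equation}
A numerical evaluation, which the proofs do not use, gives $\Delta_c\approx0.079$, attained near $m=0.92$, $\lambda=0.10$. As $\Delta\to0$ the basin grows to $(0,1)$ and $m_*\to1$.

\section{A dynamical approach}

\subsection{Variables}

We take $\xi^1=\one=(1,\dots,1)$, condition on the cue, and let $\mu$ run over $2,\dots,p$. On $\mathbb R^N$ we use $\ip ab=N^{-1}\sum_ia_ib_i$ and the associated norm $\|\cdot\|$. For vectors indexed by patterns, $v\cdot w$, $|w|$, $|w|_1$ and $|w|_\infty$ are not normalized. Put
\[
n=N/\eta^2,\qquad W=\ln^4\eta,\qquad Y=\ln^2\eta,\qquad \omega=\eta^{-1/2},\qquad H(d)=d\ln(e/d).
\]
A time horizon $T\ge1$ is fixed. The letters $C,c$ denote positive constants independent of $N$ and $\eta$. The symbol $o(1)$ refers to the iterated limit, and $o_N(1)$ to $N\to\infty$ at fixed $\eta$. All estimates hold for all $t\le T$ at once, on an event whose probability tends to one in the iterated limit. In particular we may assume that every time interval of length $A\ge\eta^{-6}$ contains at most $2AN$ clock rings.

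The patterns are described by
\[
u_\mu=\sqrt n\,m^\mu,\qquad y_\mu=\eta^2(|u_\mu|-1),\qquad \rho(f)=\frac1n\sum_\mu f(y_\mu).
\]
A pattern is \emph{active} if $y_\mu\ge0$ and \emph{visible} if $y_\mu\ge-W$. Let $\cA$ be the active set and $\lambda=n^{-1}\sum_{\cA}u_\mu^2$. From now on $r,\chi,\Gamma,b,g$ are evaluated at the current $(\lambda,m)$. As long as $m\ge\eta/\sqrt N$,
\begin{equation}\label{e:field}
h_i=m+n^{-1/2}\sum_{\mu\in\cA}u_\mu\xi_i^\mu-\sigma_i(|\cA|+1)/N,\qquad |\cA|/N\le\lambda/\eta^2 .
\end{equation}
In a fixed state, such as the cue, $\rho$ converges as $N\to\infty$ to the density $\Delta e^{-y-y^2/2\eta^2}$.

Let $U$ be the set of unstable neurons, $R=|U|/N$, and $\dot\sigma=-2\sigma1_U$. The generator $\cL$ of the dynamics satisfies $\cL m=\ip{\dot\sigma}\one$ and $\cL u_\mu=\sqrt n\ip{\dot\sigma}{\xi^\mu}$. Define
\[
G_i(\psi)=n^{-1/2}\sum_\mu\psi(y_\mu)\sgn(u_\mu)\,\xi_i^\mu\sigma_i,\qquad
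\bar G(\psi)=\frac1N\sum_iG_i(\psi)=\rho\big((1+y/\eta^2)\psi\big).
\]
A \emph{test function} is a bounded, piecewise smooth $f$ that vanishes below $-W$, with $f'$ Lipschitz and $0\le f'\le C$. A flip changes each visible $y_\mu$ by $\pm2/\sqrt n$. Taylor's formula therefore gives
\begin{equation}\label{e:gen}
\frac{\cL\rho(f)}{2\eta^2}=R\rho(f'')-\frac1N\sum_{i\in U}G_i(f')+o_N(1).
\end{equation}
Jumps of $f''$ do no harm: by a binomial tail bound, in all $2^N$ states only $o_N(1)N$ of the $y_\mu$ lie within $N^{-1/4}$ of a given point.

The pattern matrix has operator norm $O(\sqrt N)$ at fixed $\eta$, so the martingale in Dynkin's formula for $\rho(f)$ has quadratic variation $O(1/N)$. It is thus $o_N(1)$ uniformly in time. The same holds for $m$, for the number of flips divided by $N$, and for the overlap with the state at a fixed earlier time. We omit these martingales. By step function approximation we may also let $f$ depend smoothly on a parameter that varies in a Lipschitz way along the path.

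The picture behind the proof is the following. An active pattern is a vector of fair signs plus the bias $\sigma/\sqrt n$, so $\sigma_ih_i-m\sigma_i$ should be normal with mean and variance $\lambda$. Then $R\approx r$. In the time $2\eta^2\int R\,dt$, each $y_\mu$ diffuses with drift $-1$ below the threshold, as in Pickands' theory of high excursions \cite{Pi}. Above the threshold the feedback changes the drift to $-b$. The stationary density is $\Delta e^{-y}$ for $y<0$ and $\Delta e^{-by}$ for $y>0$. Hence $\lambda=\Delta/b$, that is, $g=\Delta$.

\subsection{Estimates that hold in all states}

Let $\psi_0=(1+y/\eta^2)1_{y\ge0}$, so that $\bar G(\psi_0)=\rho(\psi_0^2)=\lambda$. In every state
\begin{equation}\label{e:unst}
G_i(\psi_0)\le2+\lambda/\eta^2\qquad\text{for } i\in U .
\end{equation}

\begin{lemma}\label{l:static}
Let $\psi,\phi,f$ be piecewise continuous and independent of $N$.

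\textup{(a)} For all $d\in[N^{-1/2},1]$, all states within Hamming distance $dN$ of the cue and all sets $F$ of at most $dN$ neurons,
\[
\Big|\frac1N\sum_{i\in F}\big(G_i(\psi)-\bar G(\psi)\big)\Big|\le C\Big(\frac{|F|}N\,\rho(\psi^2)H(d)\Big)^{1/2}.
\]
In particular $R\lambda\le C$ in all states.

\textup{(b)} If $0\le\phi\le\eta^{-3}1_{[-W,W]}$, then $\rho(\phi)=(1+o(1))\Delta\int\phi e^{-y}dy+o(1)$ in all states.

\textup{(c)} If $0\le f\le\min(e^y,2\sqrt{\ln\eta})1_{y\ge-W}$, then $\rho(f)=o(\eta^2)$ in all states.
\end{lemma}

\begin{proof}
(a) Fix $\sigma$ and $F$, and condition on all $u_\mu$. For each $\mu$, independently, $(\xi_i^\mu\sigma_i)_{i\in F}$ is a sample without replacement from a population of signs. By \cite{Hoe} its centred sum is subgaussian with variance proxy $|F|$. Hence $\sum_F(G_i-\bar G)$ has variance proxy $|F|\rho(\psi^2)$. Take a union bound over the at most $e^{2NH(d)}$ pairs $(\sigma,F)$ and over $\lfloor dN\rfloor$. For the last claim take $d=1$, $F=U$, $\psi=\psi_0$ and use \eqref{e:unst}.

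(b), (c) In a fixed state $\ln\E e^{kn\rho(\phi)}\le n\E\rho(e^{k\phi}-1)$. Take a union bound over the $2^N$ states. With $k=\pm\eta^{5/2}$ this gives (b). For (c) take $k=\frac12\sqrt{\ln\eta}$. Then $e^{kf}-1\le\eta kf$, so the right side is at most $Cn\eta kW\le N$, and $\rho(f)\le3\eta^2/k$.
\end{proof}

For $0\le\varepsilon<1$ let $V=\rho(f)$, where $f$ is the test function with
\begin{equation}\label{e:f}
f'(y)=\begin{cases}e^y(1-\varepsilon+\varepsilon e^y)(1+y/W)_+,&y<0,\\ (1-y/\sqrt{\ln\eta})_+,&y\ge0.\end{cases}
\end{equation}
Put $Q=W^{-1}\rho(e^y1_{[-W,0)})$, $Q_2=\rho(f'^21_{y<0})\le WQ$ and $\lambda_f=\rho(f'1_{y\ge0})\le\lambda$. Differentiation gives
\begin{equation}\label{e:f2}
\rho\big((f''-f')1_{y<0}\big)\ge(1-\varepsilon)Q+\varepsilon Q_2,\qquad R\rho(f''1_{y\ge0})\ge-\frac{R\lambda}{\sqrt{\ln\eta}}=-o(1).
\end{equation}
Lemma \ref{l:static}, with $\phi=e^y1_{[-W,-3\ln\eta]}$, shows that in all states
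\begin{equation}\label{e:V}
Q\ge\Delta-o(1),\qquad V=o(\eta^2),\qquad V\le WQ+2\lambda\sqrt{\ln\eta},\qquad\rho(f')\le WQ+\lambda .
\end{equation}

\subsection{The noise along the trajectory}

The multiples of $\eta^{-6}$ are called \emph{checkpoints}. Pattern $\mu$ is \emph{born} at the first time $\tau_\mu$ at which it is visible. We replace $\xi^\mu$ by $-\xi^\mu$ if necessary, so that $u_\mu(\tau_\mu)>0$. Let $t_\mu$ be the last checkpoint not later than $\tau_\mu$, and put
\[
\zeta^\mu=\xi^\mu-\sigma(t_\mu)/\sqrt n,\qquad \zeta^w=\sum_\mu w_\mu\zeta^\mu,\qquad
M_\mu(t)=u_\mu(t)-1-\int_{\tau_\mu}^t\cL u_\mu .
\]
Vectors indexed by patterns are set to zero at patterns that are not yet born. We use the two norms
\[
[x]=\max_{|B|\le n}\Big(\frac1n\sum_{\mu\in B}x_\mu^2\Big)^{1/2},\qquad |w|_*=|w|+\eta^{-1/4}n^{-1/2}|w|_1 .
\]
Call $w$ \emph{sparse} if it has at most $\eta^{1/2}n$ nonzero entries. In that case $|w|_*\le2|w|$.

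\begin{lemma}\label{l:birth}
\textup{(a)} For $z\in\{0,W\}$, at most $N\eta^7e^z$ patterns reach $y_\mu\ge-z$ by time $T$.

\textup{(b)} The sum of $\big(\eta^2(1-u_\mu(t_\mu))-W-1\big)_+$ over the born patterns is at most $n$.

\textup{(c)} $[(\sup_t|M_\mu(t)|-\eta^{-3/4})_+]\le\eta^{-10}$.

\textup{(d)} Fix $a>0$, and let $\tau'_\mu$ be the first time at which $u_\mu\ge1$. All but $n/\eta$ of the patterns with $\tau'_\mu\le T$ satisfy $y_\mu(\tau'_\mu)\le Y$ and $M_\mu(t)-M_\mu(\tau'_\mu)\le a(t-\tau'_\mu)+Y/\eta^2$ for all $t\ge\tau'_\mu$.
\end{lemma}

\begin{proof}
Until $\mu$ first becomes active, the path is that of the network without $\mu$, which is independent of $\xi^\mu$. Along that path $\eta^2u_\mu$ has subgaussian increments, with variance proxy $4k/n$ over $k$ flips. By Dudley's chaining bound \cite{Ve}, its oscillation between two consecutive checkpoints exceeds $x$ with probability at most $2e^{-cx^2\eta^4}$. At a checkpoint, $y_\mu\ge-z-1$ has probability at most $2e^{-\eta^2/2+z+1}$. Since $p\le CNe^{\eta^2/2}$, Markov's inequality gives (a) and (b).

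Given the patterns, $M_\mu$ is a martingale with jumps $2/(\eta\sqrt N)$, and its predictable variation grows at rate at most $4/\eta^2$. By Freedman's inequality \cite{Fr}, it moves by more than $x$ within a time $t$ with probability at most
$2\exp\{-x^2/(8t\eta^{-2}+4x\eta^{-1}N^{-1/2})\}$. Here only $x\le C\sqrt n$ can occur.
The patterns with $y_\mu(0)>Y$ satisfy $n^{-1}\sum(1+y_\mu(0)^2)\le e^{-Y/2}$, and all others start at $M_\mu=O(W/\eta^2)$. So each of these others contributes at most $e^{-c\sqrt\eta}$ in expectation to the sum of squares in (c). A union bound over checkpoints shows that each violates (d) with probability at most $C\eta^6e^{-cY}$. Now use (a) and Markov's inequality.
\end{proof}

The next lemma takes the place of the Gaussian assumption of the mean-field schemes. It is uniform in the weights, so it applies to weights chosen by the dynamics. Write $E_s(x)=\erf(x/\sqrt{2s})$ and $s_0=\eta^{-2}$.

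\begin{lemma}\label{l:gauss}
Fix $K$. The following hold simultaneously for all checkpoints $t'$ and all vectors and sets that appear. Put $\sigma'=\sigma(t')$, and call $w$ \emph{recent} if $t_\mu\ge t'$ on its support.

\textup{(a)} For every set $F$ of neurons, $\|1_F\zeta^w\|\le C\big(H(|F|/N)+1/\eta\big)^{1/2}|w|_*$, with $C$ absolute.

\textup{(b)} If $w$ is recent and $e\in\{\one,\sigma'\}$, then
\[
\ip e{\zeta^w}=O(\eta^{-1/2}|w|_*),\qquad \ip{e\zeta^v}{\zeta^w}=\ip e\one\,v\cdot w+O(\eta^{-1/2}|v|_*|w|_*).
\]

\textup{(c)} Let $v,w$ be recent, and let $v',w'$ vanish on the supports of $v$ and $w$. Let $v,v'$ be sparse, $|v|_\infty\le2/\sqrt n$, and $|v|,|v'|,|a|,|a'|\le K$. Put $\kappa=a+a'\sigma'+\zeta^{v'}$ and $s=s_0+|v|^2$. Then
\begin{align*}
\ip{E_{s_0}(\kappa+\zeta^v)}{\zeta^w}&=(v\cdot w)\ip{E_s'(\kappa)}\one+O(\eta^{-1/2}|w|_*),\\
\ip{E_{s_0}(\kappa+\zeta^v)}e&=\ip{E_s(\kappa)}e+O(\eta^{-1/2})\qquad\text{for } e\in\{\one,\sigma',\zeta^{w'}/|w'|_*\}.
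\end{align*}
\end{lemma}

\begin{proof}
As in \cite{CRT}, order the entries of $w$ by size and cut them into sparse blocks of maximal length. The Euclidean norms of the blocks add up to at most $2|w|_*$. By linearity we may therefore replace $|\cdot|_*$ by $|\cdot|$ and assume that all vectors are supported in a set $B$ of $k\le4\eta^{1/2}n$ born patterns.

\emph{Change of measure.} Prescribe $B$, the orientations and the checkpoints $(t_\mu)_{\mu\in B}$. Consider the modified dynamics in which each $\mu\in B$ is absent before time $t_\mu$. If the prescribed data are the true ones, this is the true dynamics. In the modified dynamics $\xi^\mu$ can be drawn at time $t_\mu$. Let $\tilde{\mathbb P}$ be the law under which its entries are instead drawn independently with means $q\,\sigma_i(t_\mu)$, where $q=\tanh n^{-1/2}$. If the data are the true ones and Lemma \ref{l:birth}(b) holds, then
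\[
\frac{d\mathbb P}{d\tilde{\mathbb P}}=\prod_{\mu\in B}(\cosh n^{-1/2})^Ne^{-\eta^2u_\mu(t_\mu)}\le e^{-k\eta^2/2+k(W+1)+n}.
\]
There are at most $(CN\eta^6e^{\eta^2/2}/k)^k$ choices of the data. The factors $e^{\pm k\eta^2/2}$ cancel, so the sum of these bounds over all data is at most $\exp(C\eta^{1/2}nW)=\exp(o(N/\eta))$. It therefore suffices to show that, for fixed data, (a)--(c) fail with $\tilde{\mathbb P}$-probability at most $e^{-N/\eta}$.

\emph{Independent signs.} Let the $z_i^\mu$ be independent fair signs. Realize $\tilde{\mathbb P}$ by putting $\xi_i^\mu=\sigma_i(t_\mu)$ with probability $q$ and $\xi_i^\mu=z_i^\mu$ otherwise. Given the past, the entries of $\xi^\mu-q\sigma(t_\mu)-z^\mu$ are independent, centred and bounded, and they have size $q$ except with probability $q$. They are thus subgaussian with variance proxy $O(1/\ln N)$. The net argument for operator norms \cite{Ve} gives
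\[
\|z^w\|\le C|w|,\qquad \|\zeta^w-z^w\|\le o_N(1)|w|
\]
for all $w$ supported in $B$, except with probability $e^{-N}$. So we may replace $\zeta$ by $z$. All expressions are Lipschitz in $v,w,v',w',a,a'$ with constants polynomial in $\eta$. Nets of $\exp(o(N/\eta))$ points thus reduce the problem to fixed parameters, with $|w|=|w'|=1$.

For (a) use $\E\exp(\frac14\sum_F(z_i^w)^2)\le2^{|F|}$ and a union bound over $F$. For (b) and (c), note that the $z^\mu$ with $t_\mu\ge t'$ play no role in the construction of $\sigma'$. Condition on $\sigma'$, and also on the $z^\mu$ with $t_\mu<t'$ in case (b), or on those outside the supports of $v,w$ in case (c). Each expression is then an average of $N$ independent terms. By the inequalities of Hoeffding and Bernstein it is within $C\eta^{-1/2}$ of its conditional mean, except with probability $e^{-2N/\eta}$.

The means in (b) are as stated. In (c), a Taylor expansion in each $z_i^\mu$ gives
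\[
\E\,z_i^wE_{s_0}(\kappa_i+z_i^v)=(v\cdot w)\,\E E'_{s_0}(\kappa_i+z_i^v)+O(\eta^2|v|_\infty).
\]
Since $|v|_\infty=o_N(1)$, the central limit theorem replaces $z_i^v$ by a normal variable of variance $|v|^2$, at a cost $o_N(1)$ that is uniform in $\kappa_i$. This turns $E_{s_0}$ into $E_s$.
\end{proof}

\subsection{Loss of memory}

Patterns that were born long ago have helped to shape the present state, and may be correlated with it. We show that they do not come back in appreciable numbers.

The \emph{age} of a born pattern is $t-t_\mu$, and the pattern is \emph{young} if its age is less than $\omega$. A visible pattern is \emph{stray} if it is not young or if $|u_\mu-1|>\eta^{-1/4}$. Let $\cS$ be the set of strays and $\theta=[u1_\cS]$. If $\theta<1/2$, then $|\cS|<n$ and $\theta^2=n^{-1}\sum_\cS u_\mu^2$. We write $[x]_A$ for $[x]$ restricted to ages at most $A$. Put
\[
X_\mu=\sqrt n\ip\sigma{\zeta^\mu}=u_\mu-\ip\sigma{\sigma(t_\mu)},\qquad \dot X_\mu=\sqrt n\ip{\dot\sigma}{\zeta^\mu}.
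\]
Then
\begin{equation}\label{e:X}
X_\mu(t)=\int_{\tau_\mu}^t\dot X_\mu+M_\mu(t)+O(\eta^{-6}).
\end{equation}
Note that $[\dot X]$ is the maximum of $\ip{\dot\sigma}{\zeta^w}$ over unit vectors $w$ with at most $n$ nonzero entries. Lemmas \ref{l:gauss}(a) and \ref{l:birth}(c) therefore give
\begin{equation}\label{e:triv}
[\dot X]\le C,\qquad[X]_\omega\le C\omega .
\end{equation}

\begin{lemma}\label{l:drift}
Fix $\Lambda$. Suppose that at time $t$ we have $m\ge m_0/2$, $\lambda\le\Lambda$ and $\theta\le1/\ln\eta$. Then
\begin{equation}\label{e:R}
R=r+O(\theta+\eta^{-1/4}),\qquad\cL m=\Gamma+O(\theta+\eta^{-1/4}).
\end{equation}
For $\omega\le A\le T$, the patterns of age at most $A$ satisfy
\begin{equation}\label{e:drift}
\begin{gathered}
\dot X_\mu=\big(2\chi+O(A+\theta+\eta^{-1/4})\big)1_\cA(\mu)+Z_\mu,\\
[Z]_A\le C\big([X]_A+A^{1/2}\theta+\theta^{3/2}+\eta^{-1/8}\big).
\end{gathered}
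\end{equation}
\end{lemma}

\begin{proof}
Let $t'$ be the first checkpoint not earlier than $t-\omega$, and put $\delta=\theta^2+\eta^{-1/4}$. Split $u1_\cA/\sqrt n=v+v'$, where $v'$ is the part on the strays. Then $|v'|\le\theta$ and $s=s_0+|v|^2=\lambda+O(\delta)$. Let $\kappa=m+\lambda\sigma'+\zeta^{v'}$. By \eqref{e:field}, $h_i=\kappa_i+\zeta_i^v+O(\delta)$ at every neuron that has not been updated since $t'$.

The derivatives of $E_s(x)$ in $x$ and $s$ are bounded within distance $m_0/8$ of $x=m\pm\lambda$, because either $\lambda\ge m_0/4$ or $m\pm\lambda\ge m_0/4$. Only $O(\theta^2N)$ neurons have $|\zeta_i^{v'}|>m_0/16$; call them \emph{bad}. Apply Lemma \ref{l:gauss}(c) with $e=\one$ and $a=m\pm C\delta$, and subtract. This shows that only $O(\delta N)$ neurons have $|\kappa_i+\zeta_i^v|\le C\delta$. Hence
\begin{equation}\label{e:sand}
\dot\sigma=E_{s_0}(\kappa+\zeta^v)-\sigma+O(1/\eta)
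\end{equation}
outside a set of $O(\delta N)$ neurons. Test this against $\sigma'$ and $\one$, using Lemma \ref{l:gauss}(c) and $E_\lambda(m\pm\lambda)\mp1=\mp2\Phi(-x_\pm)$. This gives \eqref{e:R}.

For \eqref{e:drift} we test against $\zeta^w$, where $w$ is a unit vector on at most $n$ patterns of age at most $A$. By Lemma \ref{l:gauss}(a) the exceptional set in \eqref{e:sand} contributes $O(\delta^{3/4})$. The term $-\sigma$ contributes at most $[X]_A$. It is enough to treat two kinds of $w$.

Suppose that $w$ is supported on young patterns that are not stray. Lemma \ref{l:gauss}(c) gives $(v\cdot w)\ip{E_s'(\kappa)}\one$. Since $|v|E_s'\le1$, the bad neurons contribute $O(\theta^2)$ to this product. The others contribute $(v\cdot w)(2\chi+O(\theta+\delta))$. Finally $\sqrt nv_\mu=1+O(\eta^{-1/4})$ on the support of $v$.

Suppose that $w$ is supported on the remaining patterns. Lemma \ref{l:gauss}(c) now gives $\ip{E_s(\kappa)}{\zeta^w}$. With $x=\zeta^{v'}$,
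\[
E_s(\kappa)=E_s(m+\lambda\sigma')+E_s'(m+\lambda\sigma')\,x+O(\min(x^2,|x|)).
\]
The first term is affine in $\sigma'$. It contributes $O([X]_A+\eta^{-1/4})$, by Lemma \ref{l:gauss}(b) at checkpoint $0$ and the bound $\|\sigma-\sigma'\|\le C\sqrt\omega$. In the second term replace $\sigma'$ by the state at the first checkpoint not earlier than $t-A$. The two states differ at $O(AN)$ neurons, so by Lemma \ref{l:gauss}(a) this costs $O(A^{1/2}\theta)$. Lemma \ref{l:gauss}(b) then gives $(2\chi+O(A+\delta))\,v'\cdot w$, and $\sqrt nv'_\mu=1+O(A)+X_\mu$ on the support of $v'$. In the third term, the neurons with $|x_i|\le\theta^{1/2}$ contribute $O(\theta^{3/2})$. There are $O(\theta N)$ others, and by Lemma \ref{l:gauss}(a) they contribute $O(\theta H(C\theta)+1/\eta)$.
\end{proof}

Suppose in addition that $\theta\le\eta^{-c}$. Take $A=\omega$ and use \eqref{e:triv}. With a smaller $c$, the young patterns satisfy
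\begin{equation}\label{e:young}
\cL u_\mu=-2R+2\chi1_\cA(\mu)+e_\mu,\qquad[e]\le\eta^{-c}.
\end{equation}
Cutting a set $B$ into pieces of size $n$ gives $\sum_B|e_\mu|\le2\eta^{-c}(n+|B|)$. Apply this to the level sets of $f'$. The strays contribute $O(\theta)$ to \eqref{e:gen}, by \eqref{e:triv}. So for every test function
\begin{equation}\label{e:gen2}
\frac{\cL\rho(f)}{2\eta^2}=R\rho(f''-f')+\chi\rho(f'1_{y\ge0})+O\big(\eta^{-c}(1+\rho(f'))\big).
\end{equation}

\begin{proposition}\label{p:mem}
Let $m_0<m_1<1$ and $\Lambda>0$. There are $\varepsilon_0,c_0>0$ with the following property. Let $\tau$ be the first time at which
\[
t=T,\quad\text{or}\quad m\notin(m_0/2,m_1),\quad\text{or}\quad\lambda\ge\Lambda,\quad\text{or}\quad g\ge\Delta+\varepsilon_0 .
\]
Then $\theta\le\eta^{-1/10}$ on $[0,\tau]$. Moreover, if $0\le t'\le t-\omega/2$ and $t\le\tau$, then
\begin{gather}
\int_{t'}^tr(\Delta-g_+)\le o(1)(t-t'),\label{e:bal}\\
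\int_{t'}^t(r-\chi)\ge c_0(t-t'),\qquad m(t)-m(t')\ge c_0(t-t').\label{e:mob}
\end{gather}
\end{proposition}

\begin{proof}
The function $\theta$ is piecewise constant and right-continuous. Assume that $t\le\tau$ and that $\theta\le\eta^{-1/10}$ on $[0,t)$. It suffices to deduce \eqref{e:bal}, \eqref{e:mob} and $\theta(t)\le\eta^{-1/10}$. Before $\tau$ we have $r\ge r_0=\frac12(1-m_1)\Phi(-\sqrt\Lambda)$.

\emph{Step 1: balance.} Take $V$ with $\varepsilon=0$. By \eqref{e:gen2}, \eqref{e:f2}, \eqref{e:V} and $(r-\chi)\lambda_f\le rg_+$,
\[
\frac{\cL V}{2\eta^2}\ge r(Q-g_+)-o(1)(1+Q)\ge r(\Delta-g_+)-o(1).
\]
If $V\ge\eta$, then $Q\ge\eta/(2W)$ and $\cL V\ge c\eta^3/W$. Since $V=o(\eta^2)$, this cannot last for a time $\eta^{-3/4}$. So $V<\eta$ at some time in $[t-\eta^{-3/4},t]$. Integrating from $t'$ to that time gives \eqref{e:bal}.

The function $r(\Delta+\varepsilon_0-g_+)$ is nonnegative, and by \eqref{e:bal} its average is at most $2\varepsilon_0$. Hence $g\ge\Delta/2$ outside a fraction $4\varepsilon_0/(r_0\Delta)$ of the interval. When $g\ge\Delta/2$ we have $r-\chi\ge r_0\Delta/(2\Lambda)$ and, by Lemma \ref{l:g}(a), $\Gamma\ge r_0\Delta$. As $\chi$ and $\Gamma$ are bounded, \eqref{e:mob} follows if $\varepsilon_0$ is small.

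\emph{Step 2: correlations.} Let $\bar\theta$ be the supremum of $\theta$ on $[0,t)$. By Cauchy--Schwarz and \eqref{e:triv}, the times at which $\mu$ is young contribute to \eqref{e:X} a vector with $[\,\cdot\,]\le C\sqrt\omega$. An active pattern that is not young is stray. So \eqref{e:drift} with $A=T$ bounds $[\dot X]$ on the patterns that are not young by $C([X]+\theta+\eta^{-1/8})$. Gronwall's inequality, followed by one more integration over a time $A$, gives on $[0,t]$
\begin{equation}\label{e:X2}
[X]\le C\int_0^t\theta+C\eta^{-1/8},\qquad[X]_A\le CA\bar\theta+C\eta^{-1/8}.
\end{equation}

\emph{Step 3: counting the strays at time $t$.} Let $A_0$ be a small constant and let $A=2\omega,4\omega,\dots$ be at most $A_0$. Let $B_A$ be the set of visible patterns with $u_\mu>0$ and age in $[A/2,A)$. For such a pattern $\ip{\dot\sigma}{\sigma(t_\mu)}=-2R+O(A)$ during its whole life, and $u_\mu(t)\ge1-W/\eta^2$. Hence
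\[
X_\mu(t)\ge2\int_{\tau_\mu}^tr-CA(A+o(1)).
\]
On the other hand, by \eqref{e:X} and \eqref{e:drift},
\[
X_\mu(t)\le2\int_{\tau_\mu}^t\chi+CA(A+o(1))+\int_{\tau_\mu}^t|Z_\mu|+(|M_\mu(t)|-\eta^{-3/4})_+ .
\]
By \eqref{e:mob} the last two terms add up to at least $c_0A/3$ if $A_0$ is small. Taking norms and using \eqref{e:X2}, we get $[1_{B_A}]\le C(A^{1/2}\bar\theta+\bar\theta^{3/2}+\eta^{-1/8})$, with $C$ independent of $A_0$. There are $O(\ln\eta)$ values of $A$. So for small $A_0$ these norms add up to at most $\bar\theta/2+\eta^{-1/9}$.

A young stray has $|X_\mu|\ge\eta^{-1/4}/2$. By \eqref{e:triv} the indicator of these strays has norm $O(\eta^{-1/4})$. Every remaining stray has $u_\mu<0$, or has $u_\mu>0$ and age at least $A_0/2$. In both cases $|X_\mu|\ge c$, by \eqref{e:mob} and the inequalities
\[
m(t)+m(t_\mu)-1\le\ip{\sigma(t)}{\sigma(t_\mu)}\le1-m(t)+m(t_\mu).
\]
Their indicator therefore has norm at most $C[X]$. Since $|u_\mu|\le1+|X_\mu|$, we conclude that
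\[
\theta(t)\le\tfrac12\bar\theta+C\int_0^t\theta+C\eta^{-1/9}.
\]
The same inequality holds at all earlier times. Gronwall's inequality gives $\theta(t)\le C\eta^{-1/9}\le\eta^{-1/10}$.
\end{proof}

\subsection{Retrieval and arrest}

Let $\Delta<D(m_0)$. Take $m_0<m_2<m_*<m_1<1$ and $\Lambda>\Lambda_0$. Let $\tau$ be as in Proposition \ref{p:mem}, and let $\hat\tau$ be the first time at which $m\ge m_2$. Inequality \eqref{e:bal} bounds $\lambda$ from below on average. We need a matching upper bound.

\begin{proposition}\label{p:up}
On $[0,\min(\tau,\hat\tau)]$ we have $\lambda\le\lambda_-(m)+o(1)$.
\end{proposition}

\begin{proof}
By \eqref{e:mob}, $m$ stays in a compact interval on which $D>\Delta$. Fix a small $\varepsilon>0$. By Lemma \ref{l:g}(d) there is $\varepsilon'>0$ such that $\lambda_1=\lambda_-(m)+\varepsilon$ satisfies $b(\lambda_1,m)\ge\Delta/\lambda_1+4\varepsilon'$ on this interval. Suppose that $t\le\min(\tau,\hat\tau)$ is the first time at which $\lambda\ge\lambda_1$. By Lemma \ref{l:g}(b),
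\begin{equation}\label{e:b}
b\ge\Delta/\lambda_1+4\varepsilon'\qquad\text{on }[0,t).
\end{equation}

\emph{Few patterns are far above the threshold.} By \eqref{e:young} and \eqref{e:b}, young patterns satisfy $\cL u_\mu\le-2a+e_\mu$ on $[0,t)$, with a constant $a>0$. Let $t'\le t$. Suppose that $y_\mu(t')\ge3Y$ and that $\mu$ is neither stray at time $t'$ nor exceptional in Lemma \ref{l:birth}(d). Then
\[
\int_{\tau'_\mu}^{t'}|e_\mu|\ge a(t'-\tau'_\mu)+Y/\eta^2 .
\]
Group these patterns by the dyadic size $A$ of $t'-\tau'_\mu+\eta^{-2}$. In each group the integral is at least $cA$ and extends over part of $[t'-A,t']$. So the indicator of the group has norm at most $C\sup[e]\le C\eta^{-c}$. There are $O(\ln\eta)$ groups, whence
\begin{equation}\label{e:tail}
\rho(1_{y\ge3Y})=o(1)\qquad\text{on }[0,t].
\end{equation}

\emph{Comparison with a diffusion.} From now on $\lambda_1$ is evaluated at $m(t)$. Choose a multiple $b_1$ of $\varepsilon'$ with $\varepsilon'\le b_1-\Delta/\lambda_1\le2\varepsilon'$. Only finitely many values can occur, and $b_1<1$. Fix a small $\gamma>0$. Let $\beta$ and $\phi$ be smooth and monotone, with $(\beta,\phi)=(1-W^{-2},0)$ for $y\le-\gamma$ and $(\beta,\phi)=(b_1,1)$ for $y\ge0$. Let $f_s$ be the bounded solution of
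\[
\partial_sf_s=f_s''-\beta f_s',\qquad f_0=\phi,\qquad 0\le s\le S=\ln^3\eta .
\]
Thus $f_s(y)$ is the expectation of $\phi$ at time $s$ for a diffusion with drift $-\beta$ started at $y$. It is increasing in $y$, takes values in $[0,1]$, and has uniformly bounded derivatives.

Gaussian tail bounds give $f_S\le e^{-cS}$ for $y\le3Y$, and $f_s\le e^{-cW^2/S}$ for $y\le-W/2$. By interior parabolic estimates the second bound extends to $f_s'$ and $f_s''$ near $y=-W$. By Lemma \ref{l:birth}(a) we may therefore cut $f_s$ off smoothly at $-W$, with an error smaller than any power of $1/\eta$.

Put $s(t')=2\eta^2\int_{t'}^tR$, and let $t_0\ge0$ be the earliest time with $s(t_0)\le S$. Then $t-t_0=o(1)$, so \eqref{e:b} gives $1-\chi/R\ge b_1+\varepsilon'$ on $[t_0,t)$. The margins $\varepsilon'$ and $W^{-2}$ absorb the error $\eta^{-c}\rho(f_s')$ in \eqref{e:gen2}. Hence
\[
\frac{\cL\rho(f_s)}{2\eta^2}\le R\rho(f_s''-\beta f_s')+C\eta^{-c},\qquad\text{and so}\qquad \rho_t(\phi)\le\rho_{t_0}(f_{s(t_0)})+o(1).
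\]
The right side of the last inequality is at most $(1+o(1))\Delta\int_{-W}^\infty f_{s(t_0)}e^{-y}dy+o(1)$. If $t_0=0$, this is the law of large numbers in the cue. Otherwise $s(t_0)=S$, and it follows from \eqref{e:tail} and Lemma \ref{l:static}(b).

The density $\varpi(y)=\exp(-\int_0^y\beta)$ is invariant for the diffusion, and $e^{-y}\le e^{\gamma+1/W}\varpi(y)$ for $y\ge-W$. Since $\theta(t)=o(1)$, we obtain
\[
\lambda(t)\le\rho_t(\phi)+o(1)\le e^\gamma\Delta\int\phi\,\varpi\,dy+o(1)\le\Delta/b_1+C\gamma+o(1).
\]
For small $\gamma$ this is less than $\lambda_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)]
By Lemma \ref{l:g}(a) and (c), the right side of \eqref{e:flow} is bounded below on $[m_0,m_*)$ by a positive constant. So $t_*<\infty$. Take $T=t_*+1$.

By Proposition \ref{p:up} and \eqref{e:mob}, on $[0,\min(\tau,\hat\tau)]$ we have $\lambda<\Lambda$, $g\le\Delta+o(1)$ and $m_0-o(1)\le m<m_1$. Hence $\tau\ge\min(T,\hat\tau)$. On this time interval the integrand in \eqref{e:bal} is at least $-o(1)$. It is bounded away from zero wherever $\lambda_-(m)-\lambda$ is at least a given positive number. Therefore $\int|\lambda-\lambda_-(m)|\,dt=o(1)$, and \eqref{e:R} gives
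\[
m(t)=m_0+\int_0^t\Gamma(\lambda_-(m),m)+o(1),\qquad t\le\min(T,\hat\tau).
\]
By Gronwall's inequality, $m-\bar m\to0$ uniformly up to $\hat\tau$, and $\hat\tau$ converges to the time at which $\bar m=m_2$. Finally let $m_2\uparrow m_*$ and use $|\cL m|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(c)]
Let $\nu<\frac12(1-m_1)\Phi(-\sqrt{\Lambda_0})$. Then $T_\nu\ge\hat\tau$, by \eqref{e:R} and Proposition \ref{p:up}. By Lemma \ref{l:static}(a) we may choose $\Lambda$ so large that $\lambda\ge\Lambda$ implies $R\le\nu$. This fixes $\varepsilon_0$ and $c_0$. Next choose $m_2<m_*<m_3<m_1$, with $m_3-m_2$ as small as we like, such that $D(m_3)<\Delta$ and $D<\Delta+\varepsilon_0$ on a neighbourhood of $[m_2,m_3]$.

The overlap cannot reach $m_3$ by time $\tau$. Otherwise it would spend a time interval of fixed length in a region where $D\le\Delta-c$, contrary to \eqref{e:bal}. By \eqref{e:mob} it follows that
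\[
\tau\le\hat\tau+(m_3-m_2)/c_0+o(1)<T,\qquad m_2-o(1)\le m\le m_3\ \text{ on }[\hat\tau,\tau].
\]
The only stopping condition that can hold at $\tau$ is therefore $\lambda\ge\Lambda$. Thus $\hat\tau\le T_\nu\le\tau$, and the claim follows.
\end{proof}

\subsection{Freezing}

We now prove Theorem \ref{t:main}(a). Here neither $\lambda$ nor $1/R$ is bounded, and old patterns may stay active. We use the closeness to the cue instead.

Choose $\varepsilon>0$ with $D(m_0)<(1-3\varepsilon)\Delta$, and use this $\varepsilon$ in \eqref{e:f}. Let $0<d_0<d_1$ be small, and put $d=d_0+\int_0^tR$ and $l=\ln(e/d)$, so that $H(d)=dl$. At most $dN$ flips have occurred by time $t$. While $d\le d_1$ we have $m\ge m_0/2$ and $D(m)\le(1-3\varepsilon)\Delta$. We claim that then
\begin{equation}\label{e:lyap}
\frac{\cL V}{2\eta^2}\ge\varepsilon\Delta R-CH(d),
\end{equation}
with $C$ independent of $d_0$. The terms $o(1)$ below may depend on $d_0$.

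\emph{Case $R\le d$.} We apply Lemma \ref{l:static}(a) with $F=U$ to two functions. For $\psi_-=f'1_{y<0}$ we have $\bar G(\psi_-)\le\rho(\psi_-)$, so
\[
\frac1N\sum_UG_i(\psi_-)\le R\rho(\psi_-)+\varepsilon RQ_2+CH(d).
\]
Let $\psi_+=f'1_{y\ge0}$ and $\psi_1=\psi_0-\psi_+$. Since $0\le\psi_1\le\psi_0$, we have $\bar G(\psi_1)\ge\rho(\psi_1^2)$. Completing the square gives $N^{-1}\sum_UG_i(\psi_1)\ge-CH(d)$. By \eqref{e:unst} and $R\lambda\le C$,
\[
\frac1N\sum_UG_i(\psi_+)\le2R+CH(d)+o(1).
\]
Together with \eqref{e:gen}, \eqref{e:f2} and $R\le H(d)$, these bounds give \eqref{e:lyap}.

\emph{Case $R>d$.} Apply Lemma \ref{l:static}(a) to $\psi_0$ and a set of $\lfloor dN\rfloor$ unstable neurons. By \eqref{e:unst} this gives $\lambda\le Cl$. We may therefore use Lemma \ref{l:gauss} with $t'=0$ and with $K$ depending on $d_0$.

By parts (a) and (b) of that lemma, $|\ip\sigma{\zeta^w}|\le Cd\sqrt l\,|w|$ for sparse $w$. So $n^{-1}\sum_BX_\mu^2\le Cd^2l$ for every set $B$ of at most $\eta^{1/2}n$ born patterns. Also $|u_\mu-1-X_\mu|\le2d$. Let $\cS'$ be the set of born patterns with $|u_\mu-1|>1$. It follows that
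\[
\frac1n\sum_{\cS'}(1+u_\mu^2)\le Cd^2l,\qquad \lambda':=\frac1n\sum_\cA u_\mu-\frac{|\cA|+1}N=\lambda+O(dl).
\]
Split $u1_\cA/\sqrt n=v+v'$, where $v'$ is the part on $\cS'$, and put $\kappa=m+\lambda'\sigma(0)+\zeta^{v'}$. Then $s=s_0+|v|^2=\lambda+O(dl)$, and $h=\kappa+\zeta^v$ at every neuron that has never flipped.

We repeat the first part of the proof of Lemma \ref{l:drift}. There are now $O(d^2lN)$ bad neurons, and
\[
\dot\sigma=E_{s_0}(\kappa+\zeta^v)-\sigma(0)+O(1/\eta)
\]
outside a set $F$ of at most $2dN$ neurons. Near $x=m\pm\lambda$ and $s=\lambda$, the derivatives of $E_s(x)$ are $O(e^{-c\lambda})$. Since $E_s'\ge0$, we get
\begin{equation}\label{e:Rf}
|R-r|\le C(d+dle^{-c\lambda}),\qquad\tfrac12\ip{E_s'(\kappa)}\one\ge\chi-C(d+dle^{-c\lambda}).
\end{equation}
These errors remain $O(H(d))$ when multiplied by $1+\lambda$.

Let $w_\mu=f'(y_\mu)\sgn(u_\mu)/\sqrt n$. Since $|\ip{\dot\sigma}{\sigma(t_\mu)}|\le2R$,
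\[
-\frac1N\sum_UG_i(f')\ge\tfrac12\ip{\dot\sigma}{\zeta^w}-R\rho(f').
\]
The part of $w$ on $\cS'$ has norm $O(d\sqrt l)$, and we remove it at a cost $O(H(d))$. For the remainder,
\[
|w|_*\le\sqrt{Q_2+\lambda}+o(1)(1+Q),\qquad\lambda_f-Cd^2l\le v\cdot w\le\lambda .
\]
Use Lemma \ref{l:gauss}(c) for the main term, (b) for $\sigma(0)$ and (a) for the set $F$. With \eqref{e:Rf} this gives
\[
\tfrac12\ip{\dot\sigma}{\zeta^w}\ge\chi\lambda_f-CH(d)-Cd\sqrt{lQ_2}-o(1)(1+Q).
\]
Here $Cd\sqrt{lQ_2}\le\varepsilon RQ_2+CH(d)$. By \eqref{e:gen} and \eqref{e:f2},
\[
\frac{\cL V}{2\eta^2}\ge(1-\varepsilon)RQ-(R-\chi)\lambda_f-CH(d)-o(1)(1+Q).
\]
By \eqref{e:Rf}, $(R-\chi)\lambda_f\le rg_++CH(d)\le(1-3\varepsilon)\Delta R+CH(d)$. Since $Q\ge\Delta-o(1)$ and $R\ge d_0$, inequality \eqref{e:lyap} follows in this case too.

Finally, integrate \eqref{e:lyap} and use $V=o(\eta^2)$. As long as $d\le d_1$,
\[
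d(t)\le2d_0+C\int_0^tH(d),\qquad\text{and hence}\qquad d(t)\le e\,(2d_0/e)^{\exp(-Ct)}
\]
by comparison with the equation $\dot x=CH(x)$, as in Osgood's uniqueness criterion. The right side tends to zero with $d_0$, uniformly for $t\le T$. So $d_1$ is not reached if $d_0$ is small, and $\int_0^TR\to0$. This completes the proof of Theorem \ref{t:main}.\qed

\section{Comparison with the replica results}

Write $\lambda$ for the noise variance in the zero-temperature RS equations of \cite{BSV}, where it is called $\alpha r$, and $c$ for the susceptibility. Two of these equations are
\[
m=\erf\big(m/\sqrt{2\lambda}\big),\qquad c=\sqrt{2/(\pi\lambda)}\;e^{-m^2/2\lambda}.
\]
The third is
\[
\frac\lambda\alpha=\frac1{(1-c)^2}\Big[1-\erf\Big(\eta\sqrt{\tfrac{1-c}2}\Big)+\eta\sqrt{\tfrac{2(1-c)}\pi}\;e^{-(1-c)\eta^2/2}\Big].
\]
A solution with $m>0$ has $\lambda<2/\pi$ and $e^{-1/2\lambda}\le c<1$. The third equation then gives $\Delta\le\lambda\exp(-\frac12\eta^2e^{-1/2\lambda})$. Maximizing over $\lambda$ yields $\Delta\le(1+o(1))/(4\ln\eta)$. Comparison with \eqref{e:cap} shows that
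\[
\alpha_c\big/\alpha_c^{\rm RS}\ge(4\Delta_c-o(1))\ln\eta .
\]
So the retrieval described in Theorem \ref{t:main}(b) takes place at loads where, for large $\eta$, the RS equations have no retrieval solution at all. The ratio grows slowly, and we draw no conclusion for the range $\eta\le1$ examined numerically in \cite{BSV}.

The statistical scheme of \cite{ZLW} gives the same order $e^{\eta^2/2}/\eta$ as \eqref{e:cap}. The mechanism found here nevertheless supports the objection raised in \cite{BSV}. The noise is Gaussian, but the overlaps that produce it are not. Standard normal variables $\sqrt N m^\mu$ would give $\lambda=\Delta$, whereas during retrieval $\lambda=\Delta/b>\Delta$, because the feedback acts only above the threshold. This amplification is what limits the capacity.

\section{Concluding remarks}

At large threshold the SDS network has two time scales. The overlap changes over a sweep, while the active patterns are renewed over a time of order $\eta^{-2}$. The feedback then reduces to the single equation $g(\lambda,m)=\Delta$. Its smaller root closes the flow equation \eqref{e:flow}. The disappearance of that root determines the edge of the basin, the retrieval overlap and the capacity.

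The theorem has two limitations. First, it is asymptotic in $\eta$, and gives no error bounds for moderate thresholds. Second, it concerns a bounded number of sweeps, and in the retrieval phase it follows the network only up to its first approximate fixed point. We expect the overlap to stay at $m_*$ afterwards, and a frozen cue to stay frozen for all time, but we have proved neither statement.

\begin{thebibliography}{99}
\bibitem{Ho} Hopfield J J 1982 \emph{Proc. Natl. Acad. Sci. USA} \textbf{79} 2554
\bibitem{AGS} Amit D J, Gutfreund H and Sompolinsky H 1987 \emph{Ann. Phys.} \textbf{173} 30
\bibitem{GDM} Gardner E, Derrida B and Mottishaw P 1987 \emph{J. Physique} \textbf{48} 741
\bibitem{AM} Amari S and Maginu K 1988 \emph{Neural Networks} \textbf{1} 63
\bibitem{CS} Coolen A C C and Sherrington D 1993 \emph{Phys. Rev. Lett.} \textbf{71} 3886
\bibitem{DGZ} Derrida B, Gardner E and Zippelius A 1987 \emph{Europhys. Lett.} \textbf{4} 167
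\bibitem{Ne} Newman C M 1988 \emph{Neural Networks} \textbf{1} 223
\bibitem{KP} Koml\'os J and Paturi R 1988 \emph{Neural Networks} \textbf{1} 239
\bibitem{ABC} Ali A, Boursier J, Chen H-B, Ho F-H, Issa V and Mourrat J-C 2026 Free energy of the Hopfield model, arXiv:2611.03306
\bibitem{Cl} Clark D G 2025 Transient dynamics of associative memory models, arXiv:2506.05303
\bibitem{SK} Sumikawa Y and Kabashima Y 2026 Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory, arXiv:2604.03115
\bibitem{MP} Matus I J and Perez P 1990 \emph{Phys. Rev. A} \textbf{41} 7013
\bibitem{ZLW} Zertuche F, L\'opez-Pe\~na R and Waelbroeck H 1994 \emph{J. Phys. A: Math. Gen.} \textbf{27} 1575; summarized by the same authors in arXiv:comp-gas/9408001
\bibitem{BSV} Boll\'e D, Shim G M and Van Mol B 1998 A replica approach to the state-dependent synapses neural network, arXiv:cond-mat/9811244
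\bibitem{PS} P\'olya G and Szeg\H{o} G 1976 \emph{Problems and Theorems in Analysis II} (Springer) Part V
\bibitem{Pi} Pickands J 1969 \emph{Trans. Amer. Math. Soc.} \textbf{145} 51
\bibitem{Hoe} Hoeffding W 1963 \emph{J. Amer. Statist. Assoc.} \textbf{58} 13
\bibitem{Ve} Vershynin R 2018 \emph{High-Dimensional Probability} (Cambridge University Press) chapters 2, 4 and 8
\bibitem{Fr} Freedman D A 1975 \emph{Ann. Probab.} \textbf{3} 100
\bibitem{CRT} Cand\`es E J, Romberg J and Tao T 2006 \emph{Comm. Pure Appl. Math.} \textbf{59} 1207
\end{thebibliography}
\end{document}
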